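# The Iterated ℓ₁ Algorithm for Isotropic Non-convex TGV Denoising Converges to Strict Saddle Points on an Open Set of Images

Claude

*Autonomous unpublished manuscript*

## Abstract

The iterated ℓ₁ algorithm of Ochs, Dosovitskiy, Brox and Pock is known to accumulate only at stationary points. One might hope that noisy data and a random start improve this to convergence to local minimizers. We show that they do not. We consider denoising with logarithmic total generalized variation (TGV) on a periodic n×n grid, with Euclidean pixel norms, weights α₁ ≤ α₂/4, and exactly solved inner problems. For an open set of images, model parameters and starting points, the iterates converge linearly to a non-degenerate strict saddle point. The images are perturbed corrugated roofs, and the start at the input image is included. The saddle can have n²/5 directions of negative curvature, all in the auxiliary field of TGV. For a single roof, a data weight of order n⁻³ and a start near the clean roof, the effect survives every perturbation of the image up to a fixed fraction of its height, at every resolution.

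## 1. Introduction

For a non-convex energy, convergence proofs usually end at stationarity. In smooth optimization this is less serious than it sounds. A generic linear perturbation makes all stationary points non-degenerate, and gradient descent with small steps then avoids the saddles from almost every start [10].

Ochs et al. [13] made iteratively reweighted ℓ₁ minimization (IRL1) available for computer vision and proposed a non-convex version of TGV. Their Proposition 3 states that accumulation points are stationary. Noise in an image perturbs the denoising energy linearly, so it is natural to expect that the limit is a local minimizer for almost every image and start.

We show that this expectation is wrong. At the crease of a roof, the auxiliary vector field of TGV has to choose between the gradients of two faces. It can remain equidistant from both, which is an unstable position. Noise should break the tie, but the non-smooth regularizer flattens both faces exactly and thereby restores the symmetry in every iteration. An asymmetric start does not help, because the first iteration erases its asymmetry.

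Our TGV results assume Euclidean pixel norms, periodic forward differences, α₁ ≤ α₂/4 and exact inner solutions.

- For every data weight and arbitrarily large grids, we construct an open set of images, parameters and starts on which IRL1 converges to a strict saddle point. All inner problems have unique solutions, strict complementarity holds, and the number of unstable directions is proportional to the number of pixels (Theorem 1).
- On these images, suitable Gaussian starts with full support lead to the saddle with probability arbitrarily close to one (Corollary 1).
- For a single roof, a data weight of order n⁻³ and a start near the clean roof, the admissible noise is a fixed fraction of the image contrast, independently of n (Theorem 2).

We also give a small example with coordinate-wise penalties, for specially designed potentials (Proposition 3).

## 2. Related work

IRL1 was popularized by Candès et al. [3] and analyzed for ℓ₂-ℓₚ problems by Chen and Zhou [4]. The extension in [13] allows linear operators and a non-convex form of TGV [2]. The journal version [14] admits potentials of convex functions, such as Euclidean norms, and proves convergence to a critical point under the Kurdyka–Łojasiewicz property and further assumptions.

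The closest positive results concern modified algorithms. Davis and Drusvyatskiy [6] prove that *damped* proximal point and proximal gradient methods avoid active strict saddles from almost every start. Bai et al. [1] prove such a result for a damped, linearized IRL1 method with separable penalties under strict complementarity. In both works, damping makes the iteration map invertible. Injected noise is treated in [7], and sparse problems without strict complementarity in [15].

Earlier examples of convergence to saddles from many starts are due to Nouiehed et al. [12], for projected gradient descent, and to [6], for the proximal point method. These saddles are degenerate: the first lacks strict complementarity, and the second has no active manifold and disappears under small linear perturbations. Ours are non-degenerate, and convergence to them persists when the data, the model parameters and the start are perturbed together. We know of no earlier example of this kind for IRL1.

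We use three familiar ideas. Symmetries produce invariant subspaces. Zero patterns are stable under strict complementarity [8, 11], which is the content of our Lemma 1. Forward differences treat the two diagonal directions differently [5]. For saddle avoidance in smooth difference-of-convex problems, see [9].

## 3. A non-smooth and non-convex problem and its saddle points

The pixels are $v=(i,j)\in\mathbb Z_n^2$, and $\nabla=(D_1,D_2)$ denotes periodic forward differences. For an image $u$ and a vector field $w$ we write $x=(u,w)$ and consider

$$
F(x)=\frac\lambda2\|u-g\|_2^2+\alpha\sum_v\varphi(|\nabla u(v)-w(v)|)+\sum_v\varphi(|\nabla w(v)|),\tag{1}
$$

where $\varphi(t)=\log(1+t)$ and $|\cdot|$ is the Euclidean norm of $\mathbb R^2$ or $\mathbb R^4$. This is the isotropic form of model (15) in [13]. Weights $\alpha_1,\alpha_2$ and the potential $\log(1+\beta t)$ reduce to (1) by scaling, with $\alpha=\alpha_1/\alpha_2$ and $\lambda$ replaced by $\lambda/(\alpha_2\beta^2)$. The regularized ℓₚ potential scales to $\varphi_p(t)=((1+t)^p-1)/p$, and we put $\varphi_0=\varphi$.

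We call the summands of the two sums *first-order* and *second-order terms*. We write them as $c_e\varphi(|K_ex|)$, with $K_e$ linear and $c_e\in\{\alpha,1\}$.

### 3.1. Iteratively reweighted ℓ₁ minimization

With the weights $\omega_e(x)=c_e\varphi'(|K_ex|)$, the algorithm is

$$
x^{k+1}\in\arg\min F^{\omega(x^k)},\qquad F^\omega(x)=\frac\lambda2\|u-g\|_2^2+\sum_e\omega_e|K_ex|.\tag{2}
$$

Up to a constant, $F^{\omega(x)}$ majorizes $F$ and touches it at $x$.

Iteration (2) is an instance of the general algorithm in [13]. Add one variable $t_e$ per term and set

$$
F_1=\frac\lambda2\|u-g\|_2^2+2\sum_e\max\{|K_ex|-t_e,0\},\qquad F_2(|t|)=\sum_ec_e\varphi(|t_e|).
$$

For $\alpha\le1$ all weights lie in $(0,1]$. Hence every inner solution has $t_e=|K_ex|$, which gives (2). The objective is coercive, and Conditions (C1) and (C2) of [13] hold because $\varphi''<0$ and $\varphi(|t|)-|t|$ is $C^1$.

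### 3.2. Non-degenerate saddle points

Fix weights $\omega$ and a point $x$ with *zero set* $Y=\{e:K_ex=0\}$. For a direction $h=(h_u,h_w)$ put

$$
L(h)=\lambda\langle u-g,h_u\rangle+\sum_{e\notin Y}\omega_e\Big\langle\frac{K_ex}{|K_ex|},K_eh\Big\rangle,\qquad N_Y(h)=\sum_{e\in Y}|K_eh|,
$$

and let $V_Y=\{h:N_Y(h)=0\}$. We say that $x$ has *margin* $\eta>0$ for $\omega$ if

$$
|L(h)|\le\sum_{e\in Y}(\omega_e-\eta)|K_eh|\quad\text{for all }h.\tag{3}
$$

Convexity then gives $F^\omega(x+h)\ge F^\omega(x)+\eta N_Y(h)$. Thus $x$ minimizes $F^\omega$, and all minimizers lie in $V_Y$. If also the Hessian of $F^\omega|_{V_Y}$ at $x$ is positive definite, then $x$ is the only minimizer.

A point with a margin for its own weights $\omega(x)$ is stationary for $F$ and satisfies strict complementarity. We call it a *non-degenerate strict saddle of index $J$* if the Hessian of $F|_{V_Y}$ at $x$ is invertible and has exactly $J\ge1$ negative eigenvalues. Such a point is not a local minimizer.

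**Lemma 1.** *Let $\bar x$ have zero set $Y$ and margin $\eta$ for $\bar\omega$, and let the Hessian of $F^{\bar\omega}|_{V_Y}$ at $\bar x$ be positive definite. For all nearby $(g,\lambda,\omega)$, the minimizer of $F^\omega$ is unique, depends smoothly on $(g,\lambda,\omega)$, and has zero set $Y$ and margin $\eta/2$.*

*Proof.* The implicit function theorem gives a critical point $x$ of $F^\omega|_{V_Y}$ near $\bar x$. Its zero set is $Y$. Its functional $L$ vanishes on $V_Y$, as does the functional $\bar L$ of $\bar x$. Since $N_Y$ is a norm modulo $V_Y$, small perturbations satisfy

$$
|L-\bar L|\le\tfrac\eta4N_Y,\qquad|\omega_e-\bar\omega_e|\le\tfrac\eta4\quad(e\in Y).\tag{4}
$$

These inequalities imply (3) with $\eta/2$. The Hessian stays positive definite. □

## 4. Convergence to saddle points in image denoising

Fix $0<\alpha\le1/4$ and $\lambda>0$. Choose an integer $m\ge5$ such that

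$$
\kappa:=\frac{24}{\lambda m(m^2+2)}\le\frac1{40\alpha^2},\tag{5}
$$

and let $n$ be a multiple of $2m$. For $\lambda\ge4/9$ one may take $m=5$. The analysis has four steps:

1. Find a reflection symmetry that does not depend on the data.
2. Compute the iterates for a clean roof.
3. Show that they accumulate at a saddle which is stable among symmetric points.
4. Perturb the data, the parameters and the start.

### 4.1. Roofs

We label diagonals by $d=i-j$. Those with $m\mid d$ are *creases*. They contain $n^2/m$ pixels in total. The diagonals strictly between two consecutive creases form a *strip*. Put $\nu=(1,-1)/\sqrt2$ and $\tau=(1,1)/\sqrt2$. The *roof* $\rho$ is the $2m$-periodic function of $d$ with

$$
\rho(d)=(|d|-m/2)/\sqrt2\qquad(|d|\le m).
$$

It satisfies $\rho(d+m)=-\rho(d)$. Its gradient is $\tau$ at $d=0$ and $\nu$ for $0<d<m$.

Let $Z$ consist of the first-order terms off the creases and the second-order terms with $d\bmod m\in\{2,\dots,m-2\}$. Let $Z_0$ be $Z$ together with the first-order terms on the creases. Write $V=V_Z$ and $V_0=V_{Z_0}$.

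Call two adjacent pixels *linked* if the difference of their $w$-values occurs in a second-order term of $Z$. Consecutive diagonals of a strip are joined by a perfect matching of links. For $2\le d\bmod m\le m-3$, the links between diagonals $d$ and $d+1$ form a closed *staircase* through all their pixels.

For $x\in V$, it follows that $\nabla u=w$ is constant on each strip. Summing the differences of $u$ along a staircase shows that this constant is a multiple of $\nu$. Hence $V$ consists of the points with the following properties:

- $u$ is a continuous piecewise affine function of $d$ with nodes at the creases;
- $w=\nabla u$ on the strips, and $w$ is arbitrary on the creases.

In $V_0$ we have $w=\nabla u$ everywhere.

Let $\sigma_l\nu$ be the gradient on the strip that follows the crease $d=lm$. For a pixel $v$ of this crease, define $s_l,\xi_v,y_v$ by

$$
s_l=(-1)^l\,\frac{\sigma_l-\sigma_{l-1}}2,\qquad w(v)=\frac{\sigma_l+\sigma_{l-1}}2\,\nu+(-1)^l(\xi_v\nu+y_v\tau).
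$$

Then $(u,y,\xi)$ are linear coordinates on $V$. The value $w(v)=\nabla u(v)=(\sigma_l,-\sigma_{l-1})/\sqrt2$ corresponds to $(\xi_v,y_v)=(0,s_l)$.

The terms outside $Z$ fall into groups of four, one group per crease pixel $v=(i,j)$. A group contains the first-order term at $v$ and the second-order terms at $(i-1,j)$, $(i,j-1)$ and $v$. Dropping indices, their norms are

$$
\sqrt{\xi^2+(s-y)^2},\quad\sqrt{(\xi+s)^2+y^2},\quad\sqrt{(\xi-s)^2+y^2},\quad\sqrt{2(\xi^2+y^2+s^2)}.\tag{6}
$$

Let $S=\{x\in V:\xi=0\}$. Then $V_0\subset S\subset V$.

**Lemma 2.** *Let $g$ be arbitrary.*

*(i) For positive weights, $F^\omega|_{V_0}$ has a positive definite Hessian wherever all $s_l>0$. So has $F^\omega|_V$ at points of $S$ with $0\le y_v<s_l$ on every crease.*

*(ii) If $x\in S$, then $F^{\omega(x)}|_V$ is even in each $\xi_v$. In particular, if $F^{\omega(x)}$ has a unique minimizer and it lies in $V$, then it lies in $S$.*

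*Proof.* (i) All terms are convex, and the data term has positive curvature in every direction that changes $u$. If $u$ is fixed, then so is $s_l>0$, and the last expression in (6) has a positive definite Hessian in $(\xi,y)$.

(ii) The two middle expressions in (6) agree at $x$, so they receive equal weights. Changing the sign of $\xi_v$ exchanges them and leaves all other terms unchanged, including the data term. □

### 4.2. The iterates for a clean roof

Define

$$
W(r)=2\varphi'(r)+\sqrt2\,\varphi'(\sqrt2r)=\frac2{1+r}+\frac1{r+1/\sqrt2},
$$

$$
P(s)=\frac{W(\sqrt2s)}{\sqrt2}=\frac1{s+1/\sqrt2}+\frac1{2s+1}.
$$

Both functions decrease, while $rW(r)$ and $sP(s)$ increase. Let $P(s_c)=\alpha$ and $s_-=15s_c/16$. Since $P(16/3)>1/4$, we have $s_c>16/3$ and $\alpha s_c>4/3$. Therefore

$$
s_->5,\qquad\alpha s_->\tfrac54,\qquad W(r)\le2P(s_-)\le2.2\,\alpha\quad(r\ge s_-).\tag{7}
$$

Choose a slope $s_g$ with

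$$
s_+:=s_g-\sqrt2\,\kappa P(s_g)<s_c<s_g.\tag{8}
$$

Such slopes form a non-empty open interval. The clean image is $\bar g=s_g\rho$.

Write $x(s,y)$ for the point of $S$ with $u=s\rho$ and all $y_v=y$. Then $\bar x^0:=(\bar g,\nabla\bar g)=x(s_g,s_g)$. Let

$$
\Delta=\{(s,y):s_-\le s\le s_+,\ 0\le y\le s\}.
$$

For given $(s,y)$, put $r=\sqrt{s^2+y^2}$, $\Omega=W(r)$ and $a=\alpha/(1+s-y)$. Define $\psi\in(0,\pi/4]$ and $f$ by

$$
\sin\psi=\min\{a/\Omega,\,1/\sqrt2\},\qquad f=\Omega(\cos\psi+\sin\psi).
$$

**Proposition 1.** *Let $g=\bar g$, and let $(s,y)=(s_g,s_g)$ or $(s,y)\in\Delta$. The successor of $x(s,y)$ under (2) is unique and equals $x(s',y')$, where*

$$
s'=s_g-\kappa f,\qquad y'=s'\tan\psi.\tag{9}
$$

*We have $(s',y')\in\Delta$ and $s'>s_-$. The successor has zero set $Z_0$ in the first case and $Z$ in the second. It has margin $\eta=\min\{0.03\alpha,\ \alpha-P(s_g)\}$.*

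*Proof.* By (7), $\sqrt2P(s_g)\le\Omega\le2.2\alpha$, so $\sqrt2P(s_g)\le f\le3.12\alpha$. With (5),

$$
s_+\ge s'>s_c-0.078/\alpha>s_-.
$$

In the first case, $a=\alpha>P(s_g)=\Omega/\sqrt2$. Hence $y'=s'$ and $\Omega\sin\psi=P(s_g)$. In the second case, $\Omega\ge\sqrt2P(s)>\sqrt2a$. Hence $y'<s'$ and $\Omega\sin\psi=a$. This gives the zero sets, and $\Omega\sin\psi\le\alpha$ in both cases.

To obtain the margin, we construct multipliers $\mu=(\mu_1,\mu_2)\in\mathbb R^2$ for the first-order terms and $q=(q_1,q_2)\in\mathbb R^2\times\mathbb R^2$ for the second-order terms, such that

$$
\lambda(u-\bar g)+\nabla^\top\mu=0,\qquad\nabla^\top q=\mu.
$$

On a non-zero term the multiplier must be $\omega_eK_ex'/|K_ex'|$, where $x'=x(s',y')$. If its norm on each zero term is at most $\omega_e-\eta$, then (3) follows.

We let the multipliers depend on $d$ only and change sign under $d\mapsto d+m$. Put

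$$
\Phi(d)=\mu_1(d)-\mu_2(d+1),\qquad Q(d)=q_1(d)-q_2(d+1),\qquad\gamma=\lambda\kappa f.
$$

The two equations become

$$
\Phi(d)-\Phi(d-1)=-\gamma\rho(d),\qquad Q(d-1)-Q(d)=\mu(d).\tag{10}
$$

*Near the crease.* The prescribed second-order multipliers at $d=-1,0,1$ satisfy $q_1(1)=q_2(-1)=0$ and

$$
Q(0)=\tfrac\Omega2(\cos\psi\,\nu-\sin\psi\,\tau),\qquad Q(-1)=\tfrac\Omega2(\cos\psi\,\nu+\sin\psi\,\tau).
$$

Set $\mu(0)=\Omega\sin\psi\,\tau=(b,b)$, where $0<b\le\alpha/\sqrt2$. This solves the second equation of (10) at $d=0$. In the first case $|\mu(0)|=P(s_g)\le\alpha-\eta$. In the second case $\mu(0)$ is the prescribed multiplier $a\tau$.

*First-order multipliers in the strip.* The first equation of (10) is solved by

$$
\Phi(d)=\frac\gamma{\sqrt2}\Big(\frac m4+\frac{d(m-1-d)}2\Big),\qquad0\le d\le m-1.
$$

These values sum to $\sqrt2f$, and $\Phi(m-1)=\Phi(0)$. We realize them by

$$
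\mu_1(d)=-\mu_2(d+1)=\tfrac12\Phi(d)\quad(1\le d\le m-2),\qquad\mu_1(m-1)=-\mu_2(1)=\Phi(0)-b.
$$

Since $f\le\sqrt2\,\Omega$, we have

$$
0\le\Phi(d)\le3\Omega/m\le1.32\alpha,\qquad\Phi(0)\le6\Omega/(m^2+2)<\alpha/2.
$$

Thus $|\Phi(0)-b|\le\alpha/\sqrt2$, and for $1\le d\le m-1$,

$$
|\mu(d)|^2\le(0.5+0.66^2)\alpha^2<(0.97\alpha)^2.
$$

The weight of these terms is $\alpha$.

*Second-order multipliers in the strip.* Our choice gives

$$
\sum_{d=1}^{m-1}\mu(d)=(f/\sqrt2-b)(1,-1)=\Omega\cos\psi\,\nu=Q(0)-Q(m-1),
$$

because $Q(m-1)=-Q(-1)$. Hence $Q(d)=Q(0)-\sum_{t=1}^d\mu(t)$ solves the second equation of (10) and has the prescribed end values. We realize it by

$$
q_2(2)=-Q(1),\qquad q_1(d)=Q(d),\quad q_2(d+1)=0\quad(2\le d\le m-2).
$$

For $1\le d\le m-2$, the two coordinates of $Q(d)$ are

$$
\frac{\Omega(\cos\psi-\sin\psi)}{2\sqrt2}-\Big[\frac12\sum_{t=1}^d\Phi(t)\Big],\qquad
-\frac{\Omega(\cos\psi+3\sin\psi)}{2\sqrt2}+\Big[\Phi(0)+\frac12\sum_{t=1}^{d-1}\Phi(t)\Big].
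$$

Both brackets lie in $[0,f/\sqrt2]$. Each coordinate therefore has modulus at most

$$
\Omega(\cos\psi+3\sin\psi)/(2\sqrt2)\le1.84\alpha.
$$

Thus $|q(d)|\le3.68\alpha\le0.92$ for $2\le d\le m-2$, while the weight of these terms is $1$.

This proves the margin. Uniqueness follows from Lemma 2(i). □

### 4.3. The saddle point

**Lemma 3.** *Let $g$ be arbitrary, and let $x\in S$ satisfy $s_l\ge s_-$ and $0\le y_v\le s_l/10$ on every crease. The Hessian of $F|_V$ at $x$ is the direct sum of a positive definite form on $S$ and a negative definite form in the $n^2/m$ variables $\xi_v$.*

*Proof.* Let $E(s,y,\xi)$ be the contribution of the four terms (6) to $F$. It is even in $\xi$, so all mixed second derivatives involving a variable $\xi_v$ vanish. At $\xi=0$,

$$
r(1+r)E_{\xi\xi}=\frac{\alpha\,r(1+r)}{(s-y)(1+s-y)}-\frac{2s^2}{r^2}\cdot\frac r{1+r}+\frac{2y^2}{r^2}+\frac{1+r}{r+1/\sqrt2}.
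$$

Here $r\ge5$, $r^2\le1.01s^2$ and $s-y\ge0.9s$. The first summand is at most $\alpha r^2/(s-y)^2$. The right side is therefore at most $0.32-1.65+0.02+1.06<0$.

On $S$, we have $E=\alpha\varphi(s-y)+\Psi(r)$ with $\Psi'=W$. The Hessian of $\Psi(r)$ has the radial eigenvalue $W'(r)\in[-3/r^2,0]$ and the tangential eigenvalue $W(r)/r\in[3/(r(1+r)),\,3/r^2]$. The second derivatives of $\alpha\varphi(s-y)$ have modulus at most $0.31/s^2$. Hence

$$
|E_{ss}|,\,|E_{sy}|\le\frac{3.31}{s^2},\qquad E_{yy}\ge\frac{2.45-0.03-0.31}{s^2}>\frac2{s^2}.
$$

By (7), $E_{ss}-E_{sy}^2/E_{yy}\ge-9/s^2>-6\alpha^2$.

Now take a direction $(\dot u,\dot y)$ in $S$. Split each crease equally between its two strips, and bound the second moment of $\dot u$ on each strip from below by its variance. This gives

$$
\lambda\|\dot u\|_2^2\ge\lambda n\,\frac{m(m^2+2)}{24}\sum_l\dot\sigma_l^2\ge\frac n\kappa\sum_l\dot s_l^2\ge40\alpha^2n\sum_l\dot s_l^2.
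$$

The regularizer contributes at least $-6\alpha^2n\sum_l\dot s_l^2$. So the second derivative is positive if $\dot u\ne0$. If $\dot u=0$ and $\dot y\ne0$, it is positive because $E_{yy}>0$. □

**Proposition 2.** *Let $\bar x^k=x(\bar s^k,\bar y^k)$ be the iterates for $\bar g$ started at $\bar x^0$. They have an accumulation point $x^*=x(s^*,y^*)$. It is a fixed point of (2), it satisfies $s^*>s_-$ and $0<y^*<s^*/10$, and it is a non-degenerate strict saddle of index $n^2/m$.*

*Proof.* The map (9) is continuous on the compact set $\Delta$. Inner solutions are unique, so it strictly decreases $F$ except at fixed points. The values $F(\bar x^k)$ converge. Hence every accumulation point $(s,y)$ is a fixed point. It satisfies $s>s_-$, $0<y<s$ and $\Omega y/r=a$, that is,

$$
G:=y(1+s-y)\,W(r)/r=\alpha.
$$

If $1\le y\le s$, then $y(1+s-y)\ge s$ and $r\le\sqrt2s$. This gives $G\ge P(s)>\alpha$.

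If $s/10\le y<1$, then $t=y/s\in[0.1,0.2]$. From $W(r)\ge3/(1+r)$ and $s-y\le r$ we get

$$
G\ge\frac{3y(s-y)}{r^2}=\frac{3t(1-t)}{1+t^2}\ge\frac{0.27}{1.04}>\frac14\ge\alpha.
$$

Therefore $y<s/10$. Proposition 1 gives the margin, and Lemma 3 gives the Hessian. □

### 4.4. Perturbed images, parameters and starts

**Theorem 1.** *Let $0<\alpha\le1/4$, $\lambda>0$, $m\ge5$ and $s_g$ satisfy (5) and (8), and let $n$ be a multiple of $2m$. There are open neighborhoods $\Theta$ of $(\bar g,\lambda,\alpha,0)$ and $U$ of $\bar x^0$ in the full space $\mathbb R^{3n^2}$ with the following property.*

*Let $\theta=(g,\lambda',\alpha',p)\in\Theta$, and consider (1) with these parameters and the potential $\varphi_p$. Then $(g,\nabla g)\in U$. For every $x^0\in U$, all inner problems have unique solutions, and the iterates converge linearly to a non-degenerate strict saddle of index $n^2/m$.*

*Proof.* By Proposition 1 and Lemmas 1 and 2(i), the iteration map $M_\theta$ is single-valued near each $\bar x^k$ and near $x^*$, for $\theta$ near its reference value. It is jointly continuous in $(\theta,x)$ there.

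It maps a full neighborhood of $\bar x^0$ into $V_0\subset S$. Near the other points it takes values in $V$. Lemma 2(ii) holds for every $\theta$, so there it maps $S$ into $S$.

Near $x^*$, the restriction of $M_\theta$ to $S$ is smooth, because the weights of the terms in $Z$ do not depend on $x\in S$ and all other terms are non-zero. For the reference parameters, let $H$ and $H_F$ be the Hessians on $S$ of $F^{\omega(x^*)}$ and $F$ at $x^*$. Gradients taken on $S$ satisfy

$$
\nabla F^{\omega(x)}(M(x))=0,\qquad\nabla F^{\omega(x)}(x)=\nabla F(x).
$$

Differentiating both identities gives

$$
DM(x^*)|_S=I-H^{-1}H_F.\tag{11}
$$

Lemma 3 and majorization give $0\prec H_F\preceq H$. The operator (11) is thus self-adjoint for the inner product defined by $H$, with eigenvalues in $[0,1)$.

Consequently, there is a small closed $H$-ball $B\subset S$ around $x^*$ such that $M_\theta$ is a contraction of $B$ into itself for all nearby $\theta$. We choose $B$ and the range of $\theta$ so small that Lemma 1 applies throughout $B$, and the Hessian of $F|_V$ is invertible with index $n^2/m$ there.

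Some $\bar x^{k_0}$ with $k_0\ge1$ lies in the relative interior of $B$. Only finitely many steps precede it. For $(\theta,x^0)$ close to the reference values, the iterates $x^1,\dots,x^{k_0}$ therefore lie in $S$, and $x^{k_0}\in B$. The sequence then converges linearly to the fixed point of $M_\theta$ in $B$, which has the required margin and Hessian. Finally, shrink $\Theta$ so that $(g,\nabla g)\in U$. □

In particular, adding white Gaussian noise to $\bar g$ and starting at $(g,\nabla g)$ leads to a saddle with positive probability at every noise level. This probability tends to one as the noise level tends to zero. Random starts can be just as unsuccessful.

**Corollary 1.** *Let $\theta\in\Theta$ with $p<1$, and let $\zeta$ and $\zeta'$ be an independent standard Gaussian image and vector field. Start from $x^0=(R\zeta,\,R\nabla\zeta+\zeta')$, whose law has a positive density on the whole space. As $R\to\infty$, the probability of convergence to the saddle of Theorem 1 tends to one.*

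*Proof.* The initial first-order weights are positive and independent of $R$. Almost surely, all initial second-order weights tend to zero. Every solution of the first inner problem then satisfies

$$
F^{\omega(x^0)}(x^1)\le F^{\omega(x^0)}(g,\nabla g)\to0.
$$

Hence $u^1\to g$ and $w^1-\nabla u^1\to0$. Almost surely, $x^1\in U$ for all large $R$. □

The loss in energy is not negligible. As $\alpha\to0$ we have $s^*\to\infty$, and the energy of $x^*$ per crease pixel is $(3+\alpha)\log s^*+O(1)$. The data term contributes only $\kappa f^2/2<0.13$ to it. Setting $(\xi_v,y_v)=(s^*,0)$ lowers it to $(2+\alpha)\log s^*+O(1)$. Thus $F(x^*)\ge(3/2-o(1))\inf F$.

### 4.5. A noise tolerance independent of the resolution

The neighborhoods in Theorem 1 may depend on $n$. We now take a single roof, $n=2m$, and keep $\alpha$, $\kappa$ and $s_g$ fixed. By (5), $\lambda$ is of order $n^{-3}$. The height of $\bar g$ is $s_gn/\sqrt8$. The sequence $(\bar s^k,\bar y^k)$, its limit and the margin $\eta$ do not depend on $n$. Neither do the constants in $\lesssim$ and $O(\cdot)$ below.

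**Lemma 4.** *Let $n=2m$ and $Y\in\{Z,Z_0\}$. For every $h$ there is $h'\in V_Y$ with*

$$
n^{-2}\|h_u-h'_u\|_1+\sum_e|K_e(h-h')|\lesssim N_Y(h).
$$

*Proof.* Write $h=(u,w)$. If $Y=Z$, we may subtract an element of $V$ to arrange $w=\nabla u$ on the creases. So it suffices to treat $Y=Z_0$. Put $N=N_{Z_0}(h)$.

Each of the two strips contains $m-4\ge n/10$ staircases without common links. Along one of them, $w$ varies by $O(N/n)$. Let $c$ be a value of $w$ on this staircase. Passing to the other diagonals through the matchings, we obtain

$$
\sum_{i-j=d}\big(|w-c|+|\nabla u-c|\big)\lesssim N\tag{12}
$$

for every diagonal of the strip. The differences of $u$ along a staircase sum to zero, so $|c_1+c_2|\lesssim N/n$. Call the vectors for the two strips $c^+$ (for $0<d<m$) and $c^-$.

At a crease pixel,

$$
D_1u(i,j)=D_1u(i,j-1)+D_2u(i+1,j-1)-D_2u(i,j-1).
$$

The right side involves only the following strip. By (12), the sum of $|D_1u-c_1|$ over the crease is $O(N)$, with $c$ taken from that strip. The transposed identity gives the same bound for $|D_2u-c_2|$, with $c$ taken from the preceding strip.

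The sum of $D_1u$ over all pixels vanishes, so $|c_1^++c_1^-|\lesssim N/n$. Hence $c^\pm=\pm\sigma\nu+O(N/n)$ for some $\sigma$. On every diagonal, including the creases, the sums of $|\nabla(u-\sigma\rho)|$ and $|w-\sigma\nabla\rho|$ are now $O(N)$.

Let $h'=(\sigma\rho+\operatorname{mean}u,\ \sigma\nabla\rho)$. The ℓ₁ Poincaré inequality on the torus gives

$$
\|h_u-h'_u\|_1\lesssim n\|\nabla(u-\sigma\rho)\|_1\lesssim n^2N.
$$

The terms in $Z_0$ contribute $N$. The others involve $w-\sigma\nabla\rho$ on only ten diagonals. □

**Theorem 2.** *Fix $0<\alpha\le1/4$, $0<\kappa\le1/(40\alpha^2)$ and $s_g$ satisfying (8). There is $\delta>0$ such that the following holds for every $m\ge5$, with $n=2m$ and $\lambda=24/(\kappa m(m^2+2))$. If*

$$
\|g-\bar g\|_\infty\le\delta n\qquad\text{and}\qquad\|x^0-\bar x^0\|_\infty\le\delta,
$$

*then the iterates for (1) are unique and converge linearly to a non-degenerate strict saddle of index $2n$.*

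*Proof.* We first solve the inner problems on $V_0$ in the first step and on $V$ afterwards. Then we show that these restricted solutions solve the unrestricted problems.

*The restricted iterates.* Images in $V$ have the form $u=c+s\rho$. Every restricted solution has $c=\operatorname{mean}g$. Put $\hat s=\langle g,\rho\rangle/\|\rho\|_2^2$. Since $\lambda\|\rho\|_2^2=2n/\kappa$, the norm $\|\rho\|_2$ is of order $n^2$, and $\hat s=s_g+O(\delta)$.

On $V_0$ with $s>0$, the weighted regularizer is linear in $s$. The initial weights are within $O(\delta)$ of the reference weights. The first step therefore gives $y_v^1=s^1=\bar s^1+O(\delta)$.

From a point of $S$ whose pairs $(s,y_v)$ are close to $\Delta$, with $0\le y_v\le s$, the next step minimizes

$$
\frac n\kappa(s'-\hat s)^2+\sum_v\Big(a(s,y_v)\,|s'-y_v'|+\Omega(s,y_v)\sqrt{s'^2+y_v'^2}\Big),
$$

by Lemma 2(ii). The sum runs over the $2n$ crease pixels. The solution is

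$$
s'=\hat s-\frac\kappa{2n}\sum_vf(s,y_v),\qquad y_v'=s'\tan\psi(s,y_v)<s'.\tag{13}
$$

*Uniform stability.* We claim that for every $\varepsilon>0$ there is $\delta>0$, independent of $n$, such that

$$
|s^k-\bar s^k|+\max_v|y_v^k-\bar y^k|\le\varepsilon\quad\text{for all }k\ge1.\tag{14}
$$

The functions $f$ and $\tan\psi$ are smooth near $\Delta$ and independent of $n$. The first two derivatives of (13) are therefore bounded in the maximum norm, uniformly in $n$. This proves (14) for any fixed number of steps.

At the reference fixed point, the Jacobian of (13) splits into two parts. On directions with constant $\dot y$, it is the $2\times2$ Jacobian of (9). On directions with $\dot s=0$ and $\operatorname{mean}\dot y=0$, it is multiplication by $s^*\partial_y\tan\psi$. Neither part depends on $n$, and all their eigenvalues lie in $[0,1)$ by (11). For a suitable norm $|\cdot|_*$ on $\mathbb R^2$, the Jacobian is thus a contraction for

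$$
|(\dot s,\operatorname{mean}\dot y)|_*+\|\dot y-\operatorname{mean}\dot y\|_\infty,
$$

with a factor independent of $n$. This norm is uniformly equivalent to the maximum norm. Hence, for each sufficiently small radius and all sufficiently small $\delta$, the map (13) is a contraction of the corresponding ball into itself, for every $n$. The reference sequence enters this ball after a fixed number of steps. This proves (14) and linear convergence.

*The margin.* Compare each restricted solution with the corresponding reference iterate. Both have the same zero set $Y$, and both functionals $L$ and $\bar L$ vanish on $V_Y$. By (14), their multipliers on the non-zero terms differ by $O(\varepsilon+\delta)$. Moreover,

$$
\lambda\|(u^k-g)-(\bar u^k-\bar g)\|_\infty\lesssim(\varepsilon+\delta)n^{-2}.
$$

With $h'$ from Lemma 4,

$$
|(L-\bar L)(h)|=|(L-\bar L)(h-h')|\lesssim(\varepsilon+\delta)N_Y(h).
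$$

The weights on $Y$ differ by $O(\delta)$ in the first step and agree afterwards. For small $\varepsilon$ and $\delta$, condition (4) therefore holds at every step and at the limit. By induction and Lemma 2(i), the restricted solutions are the unique iterates of (2).

The limit is within $\varepsilon$ of $(s^*,y^*)$. For small $\varepsilon$, Proposition 2 and Lemma 3 show that its Hessian is invertible with index $2n$. □

For these starts, white Gaussian noise of any fixed variance leads to a saddle with probability tending to one as $n\to\infty$. The start $(g,\nabla g)$ is covered whenever $\|g-\bar g\|_\infty\le\delta/2$.

### 4.6. A coordinate-wise example

The computer vision class (8) of [13] uses coordinate-wise penalties. Generic data do not suffice in that class either, if arbitrary concave potentials are allowed. This holds even when the data reach every unknown.

**Proposition 3.** *There are smooth, increasing functions $\phi_1,\phi_2$ on $[0,\infty)$ with negative second derivatives such that, for an open set of pairs $(g,t^0)\in\mathbb R^2$, IRL1 applied to*

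$$
\tfrac12(t-g)^2+\phi_1(|t|)+\phi_2(|t-3|)
$$

*stops after three steps at a non-degenerate local maximizer.*

*Proof.* Choose smooth positive functions $A=\phi_1'$ and $B=\phi_2'$ with negative derivatives such that

- $A(0)=14$, $A(1/2)=13$, $A(r)=3-r$ near $1$, and $A(r)=5-r$ near $4$;
- $B(r)=7-r$ near $1$, $B(r)=11-3r$ near $2$, $B(3)=4$, and $B(7/2)=1$.

This is possible because the prescribed values decrease strictly. Let $g=11+\epsilon$ with $|\epsilon|$ small, and let $t^0$ be near $-1/2$. Then $0<g+B(|t^0-3|)<A(|t^0|)$, so $t^1=0$. The next steps are

$$
\begin{aligned}
t^2&=g-A(0)+B(3)=1+\epsilon,\\
t^3&=g-A(1+\epsilon)-B(2-\epsilon)=4-\epsilon,\\
t^4&=g-A(4-\epsilon)-B(1-\epsilon)=4-\epsilon.
\end{aligned}
$$

At this fixed point the objective has first derivative $0$ and second derivative $-1$. □

Unlike Theorem 1, this example relies on exactly tuned potentials.

## 5. Conclusion

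The stationarity guarantee of [13] cannot be improved to local minimality, even after discarding a null set of images, model parameters and starts. Unique inner solutions, strict complementarity and a non-degenerate limit do not change this. The obstruction occurs in isotropic non-convex TGV denoising of roofs, the kind of scene that TGV is designed for.

The unstable directions change only the auxiliary field, and the argument relies on exact inner solutions. We make no claim about damped or inexact iterations. Two cases remain open: the ratio α₁/α₂ = 1/2 used in the experiments of [13], and coordinate-wise TGV with the logarithmic potential.

## References

[1] L. Bai, Y. Hu, H. Wang, and X. Yang. Avoiding strict saddle points of nonconvex regularized problems. arXiv:2401.09274, 2024.

[2] K. Bredies, K. Kunisch, and T. Pock. Total generalized variation. *SIAM Journal on Imaging Sciences*, 3(3):492–526, 2010.

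[3] E. J. Candès, M. B. Wakin, and S. Boyd. Enhancing sparsity by reweighted ℓ₁ minimization. *Journal of Fourier Analysis and Applications*, 14:877–905, 2008.

[4] X. Chen and W. Zhou. Convergence of the reweighted ℓ₁ minimization algorithm for ℓ₂-ℓₚ minimization. *Computational Optimization and Applications*, 59:47–61, 2014.

[5] L. Condat. Discrete total variation: new definition and minimization. *SIAM Journal on Imaging Sciences*, 10(3):1258–1290, 2017.

[6] D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Foundations of Computational Mathematics*, 22:561–606, 2022.

[7] D. Davis, D. Drusvyatskiy, and L. Jiang. Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832, 2021.

[8] W. L. Hare and A. S. Lewis. Identifying active constraints via partial smoothness and prox-regularity. *Journal of Convex Analysis*, 11(2):251–266, 2004.

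[9] K. Khamaru and M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629, 2018.

[10] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

[11] A. S. Lewis. Active sets, nonsmoothness, and sensitivity. *SIAM Journal on Optimization*, 13(3):702–725, 2002.

[12] M. Nouiehed, J. D. Lee, and M. Razaviyayn. Convergence to second-order stationarity for constrained non-convex optimization. arXiv:1810.02024, 2018.

[13] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. An iterated ℓ₁ algorithm for non-smooth non-convex optimization in computer vision. In *IEEE Conference on Computer Vision and Pattern Recognition*, 2013.

[14] P. Ochs, A. Dosovitskiy, T. Brox, and T. Pock. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM Journal on Imaging Sciences*, 8(1):331–372, 2015.

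[15] Strict saddle avoidance and escape times in sparse optimization without strict complementarity. Preprint, arXiv:2612.49702.
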